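# How Balanced Can a Good Recursive Bisection Tree Be?

Claude

*Autonomous unpublished manuscript*

**Abstract**

One run of recursive bisection gives a $p$-way partition for every power of two $p$. Simon and Teng showed that these partitions can be far from optimal when the cuts are chosen greedily. We ask how good a single bisection tree can be, for all $p$ at once, when its cuts are chosen with full knowledge of the graph and its blocks may have up to $\beta n/p$ vertices. For connected graphs on $n$ vertices, $n$ a power of two, we show that a constant approximation ratio at every level requires imbalance $\beta=\Omega(\sqrt{\log n\log\log n})$ in the worst case, even on subgraphs of the square grid. Imbalance of this order always suffices. More generally, we determine the required imbalance, up to a constant factor, for every ratio between $8$ and $n$. For fixed $\beta$, the best worst-case ratio on bounded-degree graphs is $\Theta(n^{1/(\lfloor\beta\rfloor+1)})$. For trees with $p$ leaves, the imbalance required for a ratio independent of $n$ is $\Theta(\log p)$.

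**Keywords:** Graph partitioning, load balancing, lower bounds, martingales, nested partitions, recursive bisection.

## 1 Introduction

A computation is distributed over $p$ processors by dividing its graph into $p$ blocks of nearly equal size with few edges between them. Recursive bisection does this by halving the graph repeatedly. In its basic form the halving rule does not consult $p$, which only says when to stop. One tree of cuts then serves machines of all sizes, as well as all tiers of a hierarchical machine.

Simon and Teng [14] showed that an optimal bisection at each step can lose a factor $\Omega(n)$ on sparse graphs, already for $p=4$. They attributed the loss to greediness and missing global information, and asked whether balance can be exchanged for a better ratio. They obtained ratio $O(\log p)$ with blocks of size $2n/p$, by a scheme whose cuts depend on $p$.

For a single given $p$, much more is now known. Polynomial-time algorithms achieve ratios $O(\log n)$ [5] and $O(\sqrt{\log n\log p})$ [9] with blocks of size $2n/p$, and polylogarithmic ratios with blocks of size $(1+\epsilon)n/p$ [1, 7]. The example against greedy recursion has been extended to hierarchical costs [12]. The hierarchical partitioning algorithms of [8, 13] have imbalance linear in the height, but they are measured against the best hierarchy, so they do not tell us how good that hierarchy is. Balanced decomposition trees of meshes [3] meet separator bounds, which may be far above the optimum of the given graph.

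In this paper we compare each level of one bisection tree with the optimal partition into that many equal blocks. This is the balanced-partitioning analogue of the price of hierarchy in clustering [2, 10]. Our lower bounds hold for every tree, however it is computed. We prove three results, each with a matching upper bound. Throughout, graphs are connected and $n$ and $p$ are powers of two.

The main result is the trade-off between ratio and imbalance. For $8\le\alpha\le n$, put $D=\sqrt{\log n}/\log\alpha$ and

$$
B(n,\alpha)=\begin{cases}\sqrt{\log n\cdot\log(2D)} & \text{if } D\ge 1,\\[2pt] \log n/\log\alpha & \text{if } D\le 1.\end{cases}
$$

Every graph has a tree with ratio $\alpha$ at all levels and imbalance $O(B(n,\alpha))$. Some subgraphs of the square grid require imbalance $\Omega(B(n,\alpha))$ (Theorems 5.3 and 6.3). In particular, for fixed $\epsilon>0$, the answer is $\Theta(\sqrt{\log n\log\log n})$ for all ratios from $8$ to $2^{(\log n)^{1/2-\epsilon}}$. Thus no bisection tree that is independent of $p$ can offer the guarantee of Simon and Teng, even on planar graphs.

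Second, for fixed imbalance $\beta\ge1$, the best worst-case ratio on bounded-degree graphs is $\Theta(n^{1/(\lfloor\beta\rfloor+1)})$ (Theorems 4.1 and 6.1). Under perfect balance, global information therefore improves the greedy ratio $\Theta(n)$ to $\Theta(\sqrt n)$ and no further. The exponent does not move again until $\beta$ reaches $2$.

Third, if only the levels with at most $p$ blocks matter, the imbalance needed for a ratio independent of $n$ is $\Theta(\log p)$ (Theorems 4.2 and 6.1).

Section 2 fixes the terminology. Section 3 constructs the graphs used in all the lower bounds. Section 4 treats fixed $\beta$ and fixed $p$. Section 5 proves the main lower bound. Section 6 constructs trees that match these bounds.

## 2 Definitions

Graphs are simple, unweighted and connected, with $n$ vertices and $m$ edges. We write $\log$ for $\log_2$ and put $H=\log n$.

The *cost* of a partition is the number of edges joining different blocks. Let $C_j$ be the least cost of a partition into $2^j$ blocks of exactly $n/2^j$ vertices. Merging blocks in pairs shows that

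$$0=C_0<1\le C_1\le\dots\le C_H=m.$$

A *partition tree* is a complete binary tree of height $H$ whose nodes, called *cells*, are sets of vertices. The root is the whole vertex set, and each internal cell is the disjoint union of its two children. Empty cells are allowed. The *load* of a cell $S$ at level $j$ is $Y(S)=2^j|S|/n$.

The tree has *imbalance* $\beta$ if every load is at most $\beta$. It has *ratio* $\alpha$ if, for every $j$, the partition at level $j$ costs at most $\alpha C_j$. We add the words *up to $p$* when only the levels $j\le\log p$ are constrained. The load of a cell is the average of its children's loads, so it suffices to check imbalance at the deepest constrained level.

We write $\langle x\rangle$ for the distance from $x$ to the nearest integer, $x_+=\max(x,0)$, and $\|X\|_q=(\mathbb E|X|^q)^{1/q}$.

## 3 Chains

Our graphs consist of well-connected pieces joined by narrow links, a familiar device in partitioning lower bounds [6, 14]. We use links of many widths, and we choose the numbers of pieces so that they conflict with halving.

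A *schedule* with $N$ *rounds* consists of levels $0=j_0<j_1<\dots<j_N\le H$ and positive integers $1=\nu_0,\nu_1,\dots,\nu_N$, each dividing the next, such that

$$\rho_t:=\nu_t/2^{j_t}\le1\quad\text{for all }t.$$

Given a schedule and integer *widths* $1\le w_1\le\dots\le w_{N+1}$, we build a *chain* as follows. Place $\nu_N$ copies of a graph $U$, called *beads*, in a row. For each $t$, divide the row into $\nu_t$ equal runs of consecutive beads, called *$t$-segments*. Join two consecutive beads by a matching of $w_t$ edges, where $t$ is the least index for which they lie in different $t$-segments. This is the *body*, and we require its size $n_0$ to be at most $n\min_t\rho_t$. The remaining $n-n_0$ vertices form a path, the *tail*, attached to the last bead by one edge.

We use two kinds of beads.

- In a **grid chain**, $U$ is a grid with $w_{N+1}$ rows and at least $w_{N+1}$ columns. Each matching continues the lowest rows, and the tail continues the bottom row. The chain is a subgraph of the square grid.
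- In an **expander chain**, $U$ is an $8$-regular graph with at least $w_{N+1}$ vertices in which every set of $x\le|U|/2$ vertices has at least $x$ outgoing edges. Such graphs exist in all sufficiently large sizes [4].

Fix a partition tree of a chain. Follow a uniformly random path down from the root, and let $S_t$ be the cell reached at level $j_t$. Put

$$M_t=\frac{\nu_t\,|S_t\cap\text{body}|}{n_0},\qquad X_t=\frac{M_t}{\rho_t}=\frac{2^{j_t}|S_t\cap\text{body}|}{n_0}.$$

Thus $M_t$ measures the cell's share of the body in units of one $t$-segment. The sequence $X_t$ is a nonnegative martingale with $X_0=1$. If the tree has imbalance $\beta$ up to $2^{j_N}$, then

$$X_t\le\beta n/n_0. \tag{1}$$

A cheap tree must keep $M_t$ close to an integer.

**Lemma 3.1** *Let $1\le t\le N$. If level $j_t$ costs at most $\alpha C_{j_t}$, then $\mathbb E\langle M_t\rangle\le 8\alpha w_t/w_{t+1}$.*

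**Proof:** There are at most $2^{j_t}$ $t$-segments, and each has at most $n/2^{j_t}$ vertices. Put them in different blocks, and fill all $2^{j_t}$ blocks to the exact size with subpaths of the tail. This gives

$$C_{j_t}\le\nu_tw_t+2^{j_t}\le2^{j_t+1}w_t.$$

Suppose level $j_t$ of the tree cuts $b$ edges inside a given $t$-segment. We claim that all but a fraction $2b/w_{t+1}$ of the segment lies in one cell. We may assume $2b<w_{t+1}$.

In a grid chain, the lowest $w_{t+1}$ rows are paths across the whole segment, so one of them is uncut. Every uncut column lies in the same cell as that row. At most $b$ columns are cut, out of at least $w_{t+1}$, and the claim follows.

In an expander chain, choose for each bead a cell containing the most vertices of that bead, and call its other vertices stray. By expansion, a bead with $b'$ cut edges has at most $2b'$ stray vertices. If consecutive beads of the segment chose different cells, every matching edge between them would be cut or have a stray endpoint, giving $2b\ge w_{t+1}$. So all beads choose the same cell. At most $2b$ vertices lie outside it, out of at least $w_{t+1}$, and the claim follows.

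Now move each segment entirely into the cell given by the claim. This makes every value of $M_t$ an integer. The sum of the absolute changes over all cells is at most $4\alpha C_{j_t}/w_{t+1}$. Divide by $2^{j_t}$. □

## 4 Fixed Imbalance and Fixed Depth

When the schedule is fixed and $n$ grows, Lemma 3.1 controls every cell, and the heaviest cell must round upward in each round. Define

$$\mu_0=1,\qquad \mu_t=\lceil\mu_{t-1}\rho_t/\rho_{t-1}\rceil .$$

The *value* of the schedule is $(\mu_N/\rho_N)\min_t\rho_t$. We will use the following observation twice.

**Claim** *Fix a schedule and a number $\beta$ less than its value. For all large $n$ there is an expander chain on which imbalance $\beta$ and ratio $\alpha$, both up to $2^{j_N}$, force $\alpha=\Omega(n^{1/N})$. There is also a grid chain on which they force $\alpha=\Omega(n^{1/(2N)})$. The constants depend only on the schedule and $\beta$.*

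**Proof:** Take the largest expander beads, or square grid beads, that the definition permits. Then $n_0=(1-o(1))\,n\min_t\rho_t$, and we may take $w=w_{N+1}$ to be $\Theta(n)$ or $\Theta(\sqrt n)$, respectively. Set $w_t=\lceil w^{(t-1)/N}\rceil$. By Lemma 3.1, every cell at level $j_t$ satisfies

$$\langle M_t\rangle\le\eta:=2^{j_N+4}\alpha w^{-1/N}.$$

Suppose $\eta$ is below a sufficiently small constant. We show by induction that some cell has $M_t\ge\mu_t-\eta$. A cell with $M_{t-1}\ge\mu_{t-1}-\eta$ has, by averaging, a descendant with

$$M_t\ge(\mu_{t-1}-\eta)\rho_t/\rho_{t-1}>\mu_t-1+\eta.$$

Since $\langle M_t\rangle\le\eta$, this descendant has $M_t\ge\mu_t-\eta$.

By (1), $\beta\ge(n_0/n)(\mu_N-\eta)/\rho_N$, which is false for small $\eta$ and large $n$. Hence $\eta$ is bounded below by a positive constant. □

**Theorem 4.1** *Fix $\beta\ge1$ and let $k=\lfloor\beta\rfloor$. For all large $n$ there is a graph, with degrees bounded by an absolute constant, on which a tree of imbalance $\beta$ can have ratio $\alpha$ only if $\alpha=\Omega_\beta(n^{1/(k+1)})$. This already holds up to some $p$ that depends only on $\beta$.*

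**Proof:** Let $N=k+1$ and let $Q>N$ be a power of two. For $1\le t\le N$, take $j_t=t\log Q$ and $\nu_t=(Q-N)(Q+1)^{t-1}$. Then

$$1-N/Q\le\rho_t\le(1-N/Q)(1+1/Q)^N\le1.$$

Also $\mu_1=1$, and $\mu_t=\lceil(t-1)(1+1/Q)\rceil=t$ for $2\le t\le N$. The value is at least $N(1-N/Q)$, which exceeds $\beta$ when $Q$ is large. Apply the Claim. □

This schedule spends many levels on each unit of imbalance. To spend only a constant number, we must prevent $\mu_t$ from staying even for long. We do so with the parity argument of Terras [15] for the $3x+1$ map.

**Theorem 4.2** *Fix $p\ge4$. For all large $n$ there is a grid chain on which imbalance $(\log p)/108$ and ratio $\alpha$, both up to $p$, force $\alpha=\Omega_p(n^{1/(2\log p)})$.*

**Proof:** A round of *type* $(r,k)$ multiplies $\nu$ by $r$ and increases $j$ by $k$. We track $y=\mu/\rho$, which never decreases. Begin with a round of type $(1,2)$, giving $\rho=1/4$, $\mu=1$ and $y=4$. The rest of the schedule consists of epochs.

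At the start of an epoch let $a=\lfloor\log y\rfloor-1\ge1$. Choose $r_1,\dots,r_a\in\{1,3\}$ so that all products $r_1\cdots r_i/2^i$ lie in $(1/3,1]$. To do so, take $r_i=3$ exactly when the preceding product is at most $2/3$.

For odd $r$, the map $x\mapsto(rx+1)/2$ is a bijection from the odd residues modulo $2^{i+1}$ to all residues modulo $2^i$. By backward induction, there is a residue class modulo $2^a$ such that, for $x_0$ in this class, the recurrence $x_i=(r_ix_{i-1}+1)/2$ makes $x_0,\dots,x_{a-1}$ all odd. Choose such an $x_0$ in $(y-2^a,y]$. Then $x_0>y/2$.

The epoch opens with a round of type $(r,a+2)$, where $r=\lfloor2^{a+2}x_0/\mu\rfloor$. Since $\mu\le y<2^{a+2}$, we have $x_0-1<r\mu/2^{a+2}\le x_0$. So the new $\mu$ is $x_0$, and the new $\rho$ lies in $((x_0-1)/y,\,x_0/y]\subseteq[1/4,1]$.

The epoch continues with rounds of types $(r_1,1),\dots,(r_a,1)$. They keep $\rho$ in $[1/12,1]$. Each rounds a half-integer upward and so increases $y$ by at least $1/2$.

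The epoch uses $2a+2\le4a$ levels and increases $y$ by at least $a/2$. Hence $j\le8y$ between epochs. Stop when the next epoch would pass level $\log p$. At that point

$$\log p<8y+2\log y\le9y.$$

The value of the schedule is at least $y/12>(\log p)/108$, and $N\le\log p$. Apply the Claim. □

## 5 A Lower Bound for Every Ratio

To obtain the right dependence on $n$, the widths must grow much more slowly. The tree can then afford to break segments in its heaviest cells, so following one heavy cell no longer works. We follow the moments of $X_t$ instead. Either a moment comes from so many cells that most of them must round, in which case it grows, or it comes from few cells, in which case a higher moment is already large.

In this section $Q\ge4$ is a power of two, $j_t=t\log Q$, and $N\le Q^2/2$. We take $\nu_t=(Q-1)\nu_{t-1}$ for odd $t$ and $\nu_t=(Q+1)\nu_{t-1}$ for even $t$. Then

$$1\ge\rho_t\ge(1-1/Q)(1-1/Q^2)^{\lfloor t/2\rfloor}\ge1/2.$$

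**Lemma 5.1** *Let $t<N$ be odd, let $q\ge2$ be an integer, and let $1\le a\le A\le4a$. Suppose that $X_t\le Q/8$ always, that $\|X_t\|_q\ge a$ and $\|X_t\|_{2q}\le A$, and that*

$$\mathbb E\langle M_t\rangle+\mathbb E\langle M_{t+1}\rangle\le\frac{(a/A)^{2q}}{256\,Q^2}.$$

*Then*

$$\mathbb EX_{t+1}^q\ge\Big(1+\frac{q^2}{512\,QA}\Big)\,\mathbb EX_t^q.$$

**Proof:** Let $d=\langle M_t\rangle+\mathbb E[\langle M_{t+1}\rangle\mid S_t]$, so that $0\le d\le1$. We first show that

$$\mathbb E\big[(X_{t+1}-X_t)_+^2\mid S_t\big]\ \ge\ \frac{M_t/Q-d}{8}\ \ge\ \frac{X_t-2Qd}{16Q}. \tag{2}$$

The second inequality holds because $\rho_t\ge1/2$. Since $M_t\le X_t\le Q/8$, the first is trivial if $\langle M_t\rangle>1/8$.

Otherwise, let $k$ be the integer nearest to $M_t$ and put $y=M_{t+1}-k$. The conditional mean of $y$ is $f=M_t-k+M_t/Q$, and

$$M_t/Q-\langle M_t\rangle\le f\le1/4.$$

For every real $y$ we have $(y-f)_+^2\ge(y-\langle y\rangle)/8$. Indeed, the right side is nonpositive for $y\le1/2$, while for $y>1/2$ the left side is at least $y^2/4\ge y/8$. Take conditional expectations and use $X_{t+1}-X_t=(y-f)/\rho_{t+1}$ and $\rho_{t+1}\le1$. This proves (2).

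For $x,x'\ge0$,

$$x'^q\ge x^q+qx^{q-1}(x'-x)+\frac{q^2}{4}\,x^{q-2}(x'-x)_+^2.$$

This follows from convexity when $x'\le x$ and from the binomial theorem otherwise. Write $\Phi=\mathbb EX_t^q\ge a^q$. The martingale property and (2) give

$$\mathbb EX_{t+1}^q\ge\Phi+\frac{q^2}{64Q}\Big(\mathbb EX_t^{q-1}-2Q\,\mathbb E[X_t^{q-2}d]\Big). \tag{3}$$

By Hölder's inequality, $\Phi^{q+1}\le(\mathbb EX_t^{q-1})^q\,\mathbb EX_t^{2q}$. Hence

$$\mathbb EX_t^{q-1}\ge\frac{\Phi a}{A^2}\ge\frac{\Phi}{4A}.$$

By the Cauchy–Schwarz inequality and $d^2\le d$,

$$2Q\,\mathbb E[X_t^{q-2}d]\le2QA^{q-2}\sqrt{\mathbb Ed}\le\frac{a^q}{8A^2}\le\frac{\Phi}{8A}.$$

Substituting both estimates in (3) proves the lemma. □

We apply Lemma 5.1 in stages, doubling $q$ after each stage. The main contribution of a stage to $\log n$ is quadratic in the progress it makes. Dividing the progress among $L$ stages therefore saves a factor $L$. This is the source of the factor $\log\log n$.

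**Lemma 5.2** *There is an absolute constant $c_0$ with the following property. Let $L\ge1$ and $\delta\ge\max(2^L,2^{17})$ be powers of two, let $Q=L^2\delta^2$, and let $\alpha\ge1$. If*

$$\log n\ge c_0\big(Q^2/L+2^L\delta^2\log(\alpha Q)\big), \tag{4}$$

*then some grid chain on $n$ vertices has no partition tree with ratio $\alpha$ and imbalance $Q/32$.*

**Proof:** *The stages.* Let $R=\log\delta+L-1$, and define

$$b_0=1,\qquad \Delta_i=\min(b_i,\delta),\qquad b_{i+1}=b_i+\Delta_i .$$

The sequence $b_i$ doubles until it reaches $\delta$, then advances in steps of $\delta$ to $b_R=L\delta=\sqrt Q$. Put

$$a_i=b_i^2,\qquad q_i=Q\,2^{i-R},\qquad K_i=2^{13}\,Q\,b_i\Delta_i/q_i .$$

These are integers, and $q_0=2L^2\delta/2^L\ge2$. Since $b_{i+1}\le2b_i$, we have $b_i\ge\sqrt Q\,2^{i-R}$. Consequently

$$a_{i+1}\le4a_i,\qquad q_i^2\le Qa_i,\qquad \ln(a_{i+1}/a_i)\le2\Delta_i/b_i. \tag{5}$$

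Let $\tau_0=0$ and $\tau_{i+1}=\tau_i+2K_i$. For $0\le i<R$, stage $i$ consists of the rounds $\tau_i<t\le\tau_{i+1}$. The number of rounds is

$$N=\tau_R\le2^{14}\Big(\sum_{i<\log\delta}2^{R+i}+\sum_{\ell\ge0}2^{L-1-\ell}(\ell+1)\delta^2\Big)\le2^{16+L}\delta^2\le Q^2/2.$$

*The graph.* Set $w_1=1$. For $t$ in stage $i$, set

$$w_{t+1}=w_t\,\big\lceil2^{12}\alpha Q^2(a_{i+1}/a_i)^{2q_i}\big\rceil .$$

Write $w=w_{N+1}$. By (5) and $\sum_{i<R}\Delta_i^2\le L\delta^2=Q/L$,

$$
\begin{aligned}
\ln w&\le N\ln(2^{13}\alpha Q^2)+\sum_{i<R}2K_i\cdot\frac{4q_i\Delta_i}{b_i}\\
&\le N\ln(2^{13}\alpha Q^2)+2^{16}Q^2/L .
\end{aligned}
$$

For a suitable $c_0$, condition (4) therefore gives $n\ge2Q^Nw^2$. Give each bead $\lfloor n/(2\nu_Nw)\rfloor\ge w$ columns. Then $n/4\le n_0\le n/2$, and the chain is well defined.

*The moments.* Suppose a tree has ratio $\alpha$ and imbalance $Q/32$. By (1), $X_t\le Q/8$ for all $t$. We prove by induction that

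$$\|X_{\tau_i}\|_{q_i}\ge a_i\qquad(0\le i\le R).$$

Since $a_R=Q$, this is a contradiction.

The case $i=0$ holds because $X_0=1$. Suppose the assertion holds for $i$ and fails for $i+1$. Write $q=q_i$, $a=a_i$ and $A=a_{i+1}$. The norms of a martingale are nondecreasing in time, so

$$\|X_t\|_q\ge a\quad\text{and}\quad\|X_t\|_{2q}<A\qquad(\tau_i\le t\le\tau_{i+1}).$$

By Lemma 3.1, every round $t$ of stage $i$ has $\mathbb E\langle M_t\rangle\le(a/A)^{2q}/(512Q^2)$. Thus Lemma 5.1 applies to each of the $K_i$ odd rounds of the stage, and the remaining steps do not decrease $\mathbb EX_t^q$. Using (5) and $\ln(1+x)\ge x/2$ for $0\le x\le1$, we find that over the stage $\ln\mathbb EX_t^q$ grows by at least

$$\frac{K_iq^2}{1024\,QA}=\frac{8q\,b_i\Delta_i}{A}\ge\frac{2q\Delta_i}{b_i}\ge q\ln\frac Aa .$$

Hence $\|X_{\tau_{i+1}}\|_{2q}\ge\|X_{\tau_{i+1}}\|_q\ge A$, contrary to our supposition. □

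**Theorem 5.3** *For $8\le\alpha\le n$, there is a connected $n$-vertex subgraph of the square grid on which every partition tree of ratio $\alpha$ has a cell of load $\Omega(B(n,\alpha))$. The implied constant is absolute.*

**Proof:** The root has load $1$, so we may assume that $B(n,\alpha)$, and hence $n$, exceeds any given absolute constant. Fix $\epsilon\in(0,1)$ with $5c_0\epsilon\le1$.

Suppose $D\le1$. Take $L=1$, and let $Q=\delta^2$ be the largest power of four not exceeding $\epsilon H/\log\alpha$. We may assume $\delta\ge2^{17}$. Since $Q\le\epsilon\sqrt H\le\alpha$,

$$Q^2+2Q\log(\alpha Q)\le\epsilon^2H+4\epsilon H,$$

and (4) holds.

Suppose $D>1$. Let $L$ be the largest power of two not exceeding $1+\frac14\log D$, and let $\delta$ be the largest power of two with $L^3\delta^4\le\epsilon^2H$. Then $2^L\le2D^{1/4}\le2H^{1/8}$ and $\delta=H^{1/4-o(1)}$, so $\delta\ge\max(2^L,2^{17})$ for large $n$. Moreover,

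$$Q^2/L\le\epsilon^2H,\qquad 2^L\delta^2\log\alpha\le2D\epsilon\sqrt H\log\alpha=2\epsilon H,\qquad 2^L\delta^2\log Q=O(H^{5/8}\log H).$$

So (4) holds for large $n$. Here $Q=\Theta(\sqrt{LH})$ and $L=\Theta(\log(2D))$.

In both cases $Q=\Theta(B(n,\alpha))$, and Lemma 5.2 applies. □

## 6 Matching Partition Trees

We group the levels by cost, using the doubling method of incremental approximation [10]. Fix $\lambda>1$. Starting from $\ell_h=H$ and working downward, let $\ell_{t-1}$ be the largest $j$ with $C_j<C_{\ell_t}/\lambda$. The indices are chosen so that the sequence ends at $\ell_0=0$. *Phase* $t$ consists of the levels $\ell_{t-1}<j\le\ell_t$.

For $1\le t\le h$, let $P_t$ be an optimal partition into $2^{\ell_t}$ equal blocks, and let $c_t=C_{\ell_t}$ be its cost. The blocks of $P_h$ are single vertices. We have $c_{t+1}>\lambda c_t$, so $\lambda^{h-1}<m$ if $h>1$. Also $C_j\ge c_t/\lambda$ throughout phase $t$. Therefore, if each phase $t$ cuts at most $\sigma c_t$ new edges, the tree has ratio

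$$\sigma\lambda\min\{h,\ \lambda/(\lambda-1)\}. \tag{6}$$

As in [14], the *pieces* of a cell with respect to $P_u$ are its nonempty intersections with the blocks of $P_u$. To *split along* $P_u$ is to distribute these pieces between the two children. Such a split cuts only edges that $P_u$ cuts.

**Theorem 6.1** *Every connected graph has each of the following:*

*(a) for each integer $k\ge1$, a partition tree with imbalance $k$ and ratio $(k+1)\,m^{1/(k+1)}$;*

*(b) a partition tree with ratio $4$ and, for every $p$, imbalance $1+\frac12\log p$ up to $p$;*

*(c) for $8\le\alpha\le n$, a partition tree with ratio $\alpha$ and imbalance $O(\log n/\log\alpha)$.*

**Proof:** In phase $t$, split along $P_t$, giving each piece in turn to the smaller child (compare [14, Lemma 6.1]). Then (6) holds with $\sigma=1$. The children differ in size by at most $n/2^{\ell_t}$, so level $j$ raises a load by at most $2^{j-\ell_t}/2$. This is at most $1/2$ per level and less than $1$ per phase. Taking $\lambda=2$ gives (b), and $\lambda=\alpha/4$ gives (c).

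For (a), assume $m>1$ and take $\lambda=m^{1/(k+1)}$, so that $h\le k+1$. The splits of phase $1$ are exact, since they divide an even number of equal blocks. Hence every load is at most $k$ before the last phase. In that phase the pieces are single vertices. A cell with at most $kn/2^{j-1}$ vertices then has children with at most $kn/2^j$ vertices, because the latter number is an integer. □

To improve on (c), we choose the splits at random, so that the load seen by each vertex is nearly a martingale.

**Lemma 6.2** *Suppose a nonempty set $S$ is divided into pieces of size at most $z$. The pieces can be distributed at random between two children so that, for every $v\in S$, the child $S'$ containing $v$ satisfies*

$$\Big||S'|-\frac{|S|}2\Big|\le z\qquad\text{and}\qquad\mathbb E|S'|\le\frac{|S|}2+\frac{z^2}{2|S|}.$$

**Proof:** Lay out the pieces as consecutive arcs of a circle of circumference $2r=|S|$. Choose a uniformly random diameter, and send each piece to the side containing its midpoint.

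Lift the circle to the real line. Let $f(\theta)$ be the signed displacement from $\theta$ to the nearest arc endpoint. Then $|f|\le z/2$, and $F=-f^2/2$ is a continuous antiderivative of $f$ with values in $[-z^2/8,0]$. For almost every $\theta$, the pieces with midpoints in $[\theta,\theta+r)$ have total size

$$r+f(\theta+r)-f(\theta).$$

This gives the first bound. If the piece of $v$ has midpoint $x$, its side corresponds to a uniformly random $\theta\in(x-r,x]$. Thus

$$\mathbb E|S'|-r=\frac{F(x+r)-2F(x)+F(x-r)}{r}\le\frac{z^2}{4r}.\qquad\square$$

Random splitting still leaves a few cells too heavy. Those cells will look ahead and split along a finer partition $P_{t+s}$. This reduces their rounding errors by a factor of at least $2^s$. It is affordable as long as each edge is unlikely to lie in such a cell.

We control the lookahead by a system of accounts. Take $\lambda=\alpha/4$ and $\kappa=\max(1,\ln\lambda,\ln h)$. For $s\ge0$ and $t+s<h$, let

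$$\gamma(t,s)=\ln(c_{t+s+1}/c_t).$$

A pair $(t,s)$ with $t+s\le h$ is *free* if $t+s=h$ or $\gamma(t,s)>\sqrt H$. Any other pair belongs to the *account* $(s,g)$, where $g$ is the least power of two that is at least $\max(\gamma(t,s),\kappa)$. If $h_{s,g}$ pairs belong to this account, its *limit* is

$$\Lambda_{s,g}=5\cdot2^{-s}\sqrt{g\,h_{s,g}}.$$

Finally, let $Z(S)=\sqrt{Y(S)^2+h}$, a smoothed version of the load.

**Algorithm** (*Lookahead Bisection*)
**Input:** a graph, a ratio $\alpha$, and the partitions $P_1,\dots,P_h$.
**Output:** a partition tree.

Give the root a total of $0$ in every account. For $t=1,\dots,h$ and each cell $S$ at level $\ell_{t-1}$:

1. Find the least $s\ge0$ such that $(t,s)$ is free or the total of its account at $S$ is at most the limit.
2. Split $S$ and its descendants along $P_{t+s}$ down to level $\ell_t$, using Lemma 6.2 independently at each nonempty cell.
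3. Copy the totals of $S$ to each descendant $S'$ at level $\ell_t$. If $(t,s)$ is not free, add $Z(S')-Z(S)-1/\sqrt h$ to its account at $S'$.

**Theorem 6.3** *For $8\le\alpha\le n$, every connected $n$-vertex graph has a partition tree with ratio $\alpha$ and imbalance $O(B(n,\alpha))$.*

**Proof:** For $D\le1$ this is Theorem 6.1(c). For $D>1$ we show that Lookahead Bisection always has the stated imbalance, and has ratio $\alpha$ with probability at least $1/2$. Note that $\ln\lambda\ge\frac13\ln\alpha$ and $h=O(H/\log\alpha)$.

*One phase.* Fix a vertex $v$ and follow the cells containing it. Consider the split that creates level $j$ in phase $t$, with lookahead $s$, and put $x=2^{j-\ell_{t+s}}$. By Lemma 6.2, conditionally on the past, the change $\xi$ in the load $Y$ satisfies $|\xi|\le x$ and $\mathbb E\xi\le x^2/(4Y)$.

As a function of $Y$, the quantity $Z$ has derivative $Y/Z\le1$ and second derivative at most $1/\sqrt h$. Its change is therefore at most $x$ in absolute value, and has conditional mean at most

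$$\frac YZ\cdot\frac{x^2}{4Y}+\frac{x^2}{2\sqrt h}\le\frac{3x^2}{4\sqrt h}.$$

Since $\ell_{t+s}\ge\ell_t+s$, the sums over the phase satisfy $\sum x\le2^{1-s}$ and $\sum x^2\le4/3$. So over the phase $Z$ changes by at most $2^{1-s}$ in absolute value, and by at most $1/\sqrt h$ in conditional mean.

*The cost.* Along the cells of $v$, the total of account $(s,g)$ is a sum of at most $h_{s,g}$ terms. A term is zero if its phase uses a different lookahead. Given the past, each term has nonpositive mean and lies in an interval of length $2^{2-s}$.

Let $(t,s)$ belong to this account. By the Azuma–Hoeffding inequality [11], the probability that the total exceeds the limit at the start of phase $t$ is at most

$$\exp\Big(-\frac{2\Lambda_{s,g}^2}{h_{s,g}\,2^{4-2s}}\Big)\le e^{-3g}\le\frac{c_t}{h^2\,c_{t+s+1}}. \tag{7}$$

Let $W_t$ be the number of edges cut in phase $t$ by cells with positive lookahead. An edge can be cut with lookahead $s\ge1$ only if it is one of the $c_{t+s}$ edges cut by $P_{t+s}$, and the account of $(t,s-1)$ is over its limit at the cell containing its endpoints. Applying (7) to one endpoint and summing over $s$ gives $\mathbb EW_t\le(h-t)c_t/h^2$.

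Hence $\mathbb E\sum_tW_t/c_t\le1/2$. With probability at least $1/2$, we have $W_t\le c_t$ for all $t$. Cells with lookahead $0$ cut at most $c_t$ further edges in phase $t$. Then (6) holds with $\sigma=2$, and the ratio is at most $2\lambda^2/(\lambda-1)\le\alpha$.

*The imbalance.* It suffices to bound $Z$ at a nonempty leaf. Its value at the root, together with the subtracted terms $1/\sqrt h$, contributes $O(\sqrt h)$. What remains comes from the free pairs and the account totals. For each $s$, telescoping gives

$$\sum_t\gamma(t,s)\le(s+1)\ln m\le2(s+1)H. \tag{8}$$

Splits along $P_h$ contribute at most $\sum_{j\le H}2^{j-H}\le2$ altogether. By (8), at most $2(s+1)\sqrt H$ other pairs with lookahead $s$ are free. Each contributes at most $2^{1-s}$, so the free pairs contribute $O(\sqrt H)$ in all.

An account is used only while it is within its limit, so its final total is at most $\Lambda_{s,g}+2^{1-s}\le2\Lambda_{s,g}$. Fix $s$, and let $g_0<2\kappa$ be the least power of two that is at least $\kappa$. Then $g_0h_{s,g_0}\le2\kappa h$.

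A pair in an account with $g>g_0$ satisfies $\kappa<g<2\gamma(t,s)\le2\sqrt H$. There are thus $O(\log(2D))$ such accounts, and (8) gives $\sum_{g>g_0}g\,h_{s,g}\le4(s+1)H$. By the Cauchy–Schwarz inequality,

$$\sum_g\Lambda_{s,g}=O\Big(2^{-s}\big(\sqrt{\kappa h}+\sqrt{(s+1)H\log(2D)}\,\big)\Big).$$

Finally, $\kappa h=O(H+h\ln h)$. If $\log\alpha\ge H^{1/4}$, then $h\ln h=O(H)$. Otherwise $\log D\ge\frac14\log H$, and $h\ln h=O(H\log(2D))$. Summing over $s$ bounds every load by $O(\sqrt{H\log(2D)})$. □

The optimal partitions can be replaced by approximate ones. Krauthgamer, Naor and Schwartz [9] give a randomized polynomial-time algorithm that finds a partition with blocks of size at most $2n/p$ and cost $O(\sqrt{\log n\log p})\,C_{\log p}$.

**Corollary 6.4** *For a connected graph, a randomized polynomial-time algorithm finds, with constant probability, one partition tree of imbalance $O(\sqrt{\log n\log\log n})$ whose $p$-way partition costs $O(\sqrt{\log n\log p})\,C_{\log p}$ for every power of two $p\le n$.*

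**Proof:** Run the algorithm of [9] for each level $1\le j<H$, repeating it so that all levels succeed with constant probability. Use single vertices at level $H$. Assign to level $j$ the cheapest partition found at any level $j'\ge j$, and let $C'_j$ be the larger of $1$ and its cost. Its blocks have size at most $2n/2^j$, and $1\le C'_1\le\dots\le C'_H=m$.

The proof of Theorem 6.3 uses only this monotonicity and upper bounds on costs and block sizes. It therefore applies with $\alpha=8$ and $C'_j$ in place of $C_j$, once loads are measured in units of $2n/2^j$. □

By Theorem 5.3, the imbalance in Corollary 6.4 is optimal up to a constant factor for its cost guarantee, even with unlimited running time.

## 7 Final Remarks

Greedy choices explain only part of the weakness of recursive bisection. The rest comes from asking one binary tree to serve many values of $p$. Quadsection and octsection do not remove this obstruction. The proofs of Theorems 4.1 and 5.3 inspect only levels divisible by $\log Q$, and $Q$ can be made a power of $64$ at the price of a constant factor.

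Our lower bounds do not apply to a scheme that is told $p$ and is judged only on its final partition, such as the relaxed scheme of [14]. Nor do they cover nested partitions in which a block may break into more than two parts when $p$ doubles.

We have not optimized the constants. In particular, we do not know the best coefficient of $\log p$ between Theorem 4.2 and Theorem 6.1(b), or how far the ratio $8$ in Theorem 6.3 can be lowered.
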